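\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\He}{He}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Reduced-order Distributed Data-driven Unknown-input Observers:\\
Necessary and Sufficient Conditions for Linear Schemes\\ that Exchange Estimates}
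\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor network has to estimate the $n$-dimensional state of an unknown continuous-time linear time-invariant (LTI) system. Node $i$ measures an output $C_ix$ and only some of the inputs. Wei et al.\ built a data-driven distributed unknown-input observer (D-DUIO) of order $n$ per node, assuming that the graph is undirected and connected and that one node could estimate the whole state alone. We characterize solvability on any fixed directed graph, from the same noise-free offline data. The class considered consists of the LTI observers, of any order, in which nodes exchange state estimates and each node forms its estimate from its own state and output. Such an observer exists if and only if a rank equality holds at each node and, for each source component of the graph, a matrix pencil built from the data does not lose rank in the closed right half-plane. The same pencils determine the achievable decay rates. Whenever an observer exists, we construct from the data one that has a single static consensus gain and order $n-\rank C_i$ at node $i$. For controllable plants this order is minimal in the class. The undetectable subspaces of the nodes may have a nontrivial intersection, and negative consensus gains may then be needed. The construction extends to arbitrary switching within a compact set of balanced, strongly connected graphs.
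\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed state estimation, sensors that each see a part of a plant cooperate so that all of them recover its whole state. When every node knows the inputs, the linear theory is well developed. Detectability of each source component of the communication graph characterizes solvability \cite{ParkMartins}. For a jointly observable plant on a strongly connected graph, the order of each local observer can be lowered by the rank of its output matrix \cite{Han}.

In a large plant, however, a node seldom measures all the control inputs, and disturbances are measured by nobody. A single unknown-input observer (UIO) exists exactly when a rank condition holds and the plant has no unstable invariant zeros \cite{Hautus}. Distributed UIOs (DUIOs) for continuous-time plants were designed in \cite{Yang,CaoWang}, and a reduced-order design was given in \cite{CaoWangRed}. The schemes of \cite{Yang,CaoWang} impose the rank condition at each node and require that the locally undetectable subspaces intersect trivially. More recently, Zhao et al.\ \cite{ZhaoGeo} and Cao and Yin \cite{CaoYin} removed the local rank condition by means of discontinuous coupling terms. They retain an intersection condition: the functionals of the state that the nodes can reconstruct \emph{separately} must together determine the state. In \cite{ZhaoGeo} this is shown to be necessary for the observer proposed there. Nontrivial intersections are allowed in \cite{ZhaoCtrl}, but for inputs generated by stabilizing feedback laws rather than for arbitrary inputs. The exact result closest to ours is due to Disar\`o, Fattore and Valcher \cite{DFV}. Using decentralized output feedback, they give necessary and sufficient conditions in discrete time for model-based DUIOs with \emph{augmented} states.

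When the model is unavailable, centralized UIOs of full and reduced order can be obtained from recorded trajectories, under necessary and sufficient conditions \cite{Turan,DV,DVred}. Wei et al.\ \cite{Wei} took this approach to networks. Their main result \cite[Theorem 4]{Wei} produces a full-order D-DUIO if the graph is undirected and connected, the rank condition holds at every node, and one node satisfies the centralized detectability condition by itself. They adopt the last hypothesis because they regard the intersection condition as too delicate to test on data.

We show that the intersection condition is not necessary either. What matters is whether the nodes of a source component share an unstable invariant zero \emph{together with its state direction}, and this can be read from one data pencil. Two nodes that are blind along the same direction, but at different frequencies, can correct each other. Our contributions are as follows.
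\begin{itemize}
\item We consider LTI observers of any order that exchange estimates, with no direct feedthrough from received estimates to the local one. For every fixed directed graph and every decay rate, we give necessary and sufficient conditions for their existence. The same conditions are necessary and sufficient for the full-order architecture of \cite{Wei} (Theorem~\ref{thm:model}).
\item Under these conditions, order $n-\rank C_i$ and one static consensus gain suffice at node $i$. No smaller order is possible in the class if the plant is controllable. One such observer also tolerates arbitrary switching within a given compact set of balanced, strongly connected graphs (Theorems~\ref{thm:model} and~\ref{thm:switch}).
\item With noise-free data that satisfy the richness assumption of \cite{Wei}, the conditions become finitely many rank tests, and the observer is computed from the data (Theorems~\ref{thm:exist} and~\ref{thm:construct}).
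\end{itemize}

The obstruction we find is of a familiar kind. It is a fixed mode in the sense of \cite{WangDavison}, and shared unstable dynamics are known to prevent stabilization by diffusive coupling \cite{Barkai}. The absence of unstable fixed modes, however, generally yields only \emph{dynamic} compensators. The main work here is to do without them, even after all redundant states have been removed (Lemma~\ref{lem:weights}). We borrow the high-gain averaging principle known as blended dynamics \cite{LeeShim}, consensus gains projected on subspaces \cite{Han,CaoWang}, and a rank-completion argument in the spirit of Heymann's lemma \cite{Heymann}. Proofs are collected in the appendices.

\emph{Notation.} We write $\col(\cdot)$ and $\diag(\cdot)$ for vertical and block-diagonal concatenation, $\otimes$ for the Kronecker product, $Q^\dagger$ for the pseudoinverse, and $\He(Q):=Q+Q^\top$. The vector of ones is $\one$, and $\C_\alpha:=\{s\in\C:\operatorname{Re}s\ge-\alpha\}$. Design matrices are real. Kernels and ranges are taken over $\C$ when a complex $s$ is involved. Blocks of size zero are omitted.

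\section{Preliminaries and Problem Formulation}\label{sec:problem}

As in \cite{Wei}, the plant and the sensors are
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Ed,\qquad y_i=C_ix,\quad i\in\cM:=\{1,\dots,M\},
\end{equation}
with $x(t)\in\R^n$. The control $u$ and the disturbance $d$ are locally integrable and need not be bounded. Node $i$ measures $y_i$ and a subvector $u_i$ of $u$. Grouping the other inputs into $w_i$ gives
\begin{equation}\label{eq:local}
\dot x=Ax+B_i^mu_i+B_i^pw_i .
\end{equation}
After a linear redefinition of $w_i$, the matrix $B_i^p$ has full column rank $r_i$. For each fixed $i$, every value of $(u_i,w_i)$ is produced by some value of $(u,d)$. We set $\nu_i:=n-\rank C_i$.

Communication is described by weights $a_{ij}\ge0$, with $a_{ii}=0$ and $a_{ij}>0$ exactly when $i$ receives from $j$. The Laplacian $\cL=[l_{ij}]$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $j\neq i$. No symmetry or connectivity is assumed. A \emph{source component} is a strongly connected component $\cS\subseteq\cM$ that receives no link from outside. The corresponding principal submatrix $\cL_\cS$ is itself a Laplacian. Its kernel is spanned by $\one$, and it has a positive left null vector. A graph is \emph{balanced} if $\one^\top\cL=0$. In that case, for real vectors $v_i$ of equal size,
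\begin{equation}\label{eq:balanced}
\sum_{i,j}l_{ij}v_i^\top v_j=\frac12\sum_{i,j}a_{ij}\|v_i-v_j\|^2 .
\end{equation}

We consider observers of the form
\begin{equation}\label{eq:general}
\dot z_i=E_iz_i+F_iu_i+L_iy_i+\sum_{j}a_{ij}K_{ij}\hat x_j,\qquad
\hat x_i=T_iz_i+H_iy_i,
\end{equation}
where the order $\dim z_i$ is arbitrary. This class allows augmented states and a different gain on each link. It contains the \emph{consensus observers}
\begin{equation}\label{eq:consensus}
\dot z_i=E_iz_i+F_iu_i+L_iy_i+K_i\sum_{j}a_{ij}(\hat x_j-\hat x_i),\qquad
\hat x_i=T_iz_i+H_iy_i,
\end{equation}
since the term in $\hat x_i$ can be absorbed into $E_i$ and $L_i$. We call \eqref{eq:consensus} \emph{full-order} if $T_i=I_n$ for all $i$, which is the architecture of \cite{Wei}. We call it \emph{reduced-order} if $\dim z_i=\nu_i$ for all $i$.

\begin{definition}[DUIO with a prescribed rate]
Let $\alpha\ge0$. An observer \eqref{eq:general} is an \emph{$\alpha$-DUIO} if the errors $e_i:=x-\hat x_i$ satisfy $e^{\alpha t}e_i(t)\to0$ as $t\to\infty$, for all $i$, all initial states of the plant and the observer, and all inputs.
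\end{definition}

\begin{problem}\label{prob:model}
Given the plant, the graph and $\alpha\ge0$, decide whether an $\alpha$-DUIO exists. If so, construct a reduced-order one.
\end{problem}

The case $\alpha=0$ is the convergence requirement of \cite{Wei}.

\section{Distributed Model-based State Estimation}\label{sec:model}

The \emph{zero directions} of node $i$ at $s\in\C$ form the subspace
\[
\cZ_i(s):=\{v\in\C^n:\ C_iv=0,\ (sI-A)v\in\range B_i^p\}.
\]
Thus $v\in\cZ_i(s)$ when $ve^{st}$ is a trajectory along which $u_i$ and $y_i$ vanish. Solvability will be characterized by the two conditions
\begin{align}
&\rank(C_iB_i^p)=r_i &&\text{for all } i\in\cM,\label{eq:R}\\
&\textstyle\bigcap_{i\in\cS}\cZ_i(s)=\{0\} &&\text{for all source components $\cS$ and all } s\in\C_\alpha.\label{eq:Z}
\end{align}

We formulate the design in terms of objects that can later be extracted from data. The matrix
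\[
\Theta_i:=\begin{bmatrix}I&0&0\\ C_iB_i^m&C_iB_i^p&C_iA\\ 0&0&I\end{bmatrix}
\]
maps $\col(u_i,w_i,x)$ to $\col(u_i,\dot y_i,x)$. A \emph{local description} of node $i$ is a pair of real matrices $D_i=[D_i^u\ D_i^y\ D_i^x]$ and $N_i=[N_i^u\ N_i^y\ N_i^x]$ such that
\begin{equation}\label{eq:description}
D_i\Theta_i=[B_i^m\ \ B_i^p\ \ A],\qquad \ker N_i=\range\Theta_i .
\end{equation}
The first matrix expresses $\dot x$ through $(u_i,\dot y_i,x)$, and the second lists the linear relations among these signals. In the design below, the columns of $T_i\in\R^{n\times\nu_i}$ are an orthonormal basis of $\ker C_i$. For a free matrix $G_i$, put
\begin{equation}\label{eq:matrices}
\begin{gathered}
{}[\Pi_i^u\ \ \Pi_i^y\ \ \Pi_i^x]:=T_i^\top D_i+G_iN_i,\\
H_i=C_i^\dagger+T_i\Pi_i^y,\qquad E_i=\Pi_i^xT_i,\qquad F_i=\Pi_i^u,\qquad L_i=\Pi_i^xH_i .
\end{gathered}
\end{equation}

\begin{lemma}[Local descriptions]\label{lem:local}
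If \eqref{eq:R} holds, every node has a local description. For any choice of local descriptions, the following facts hold.
\begin{itemize}
\item[i)] A vector $v\in\ker C_i$ belongs to $\cZ_i(s)$ if and only if $N_i^xv=0$ and $T_i^\top(D_i^x-sI)v=0$.
\item[ii)] For all $G_i$ and $K_i$, the errors of the observer \eqref{eq:consensus}, \eqref{eq:matrices} are $e_i=T_i\varepsilon_i$, where $\varepsilon=\col(\varepsilon_i)$ obeys
\begin{equation}\label{eq:error}
\dot\varepsilon=\big[\diag(E_i)-\diag(K_i)(\cL\otimes I_n)\diag(T_i)\big]\varepsilon .
\end{equation}
\end{itemize}
\end{lemma}

It remains to stabilize \eqref{eq:error}. Under strong coupling, the common part of the errors follows an average of the local dynamics, weighted by the inverses of the consensus gains. We treat these weights as design variables. They may be nonsymmetric or negative, provided that the coupling still produces agreement.

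To make this precise, let $\LL$ be a nonempty compact set of Laplacians of balanced, strongly connected graphs on $m$ nodes. For a fixed graph, $\LL$ will be a singleton. A continuous family of square matrices $\Psi(\cL)$, $\cL\in\LL$, is \emph{coercive} if one matrix $P\succ0$ satisfies $\He(P\Psi(\cL))\succ0$ for all $\cL\in\LL$. Let $\nabla:=[-\one\ \ I_{m-1}]$, whose kernel is spanned by $\one$.

\begin{definition}[Admissible weights]\label{def:adm}
Let $Q_1,\dots,Q_m,S\in\R^{k\times k}$ and $\Sigma:=\sum_iQ_i$ all be nonsingular. Set
\[
\Lambda(\cL):=\diag(Q_i^{-1})(\cL\otimes S),\qquad
\tilde\Lambda(\cL):=(\nabla\otimes I_k)\Lambda(\cL)(\nabla^\dagger\otimes I_k).
\]
The tuple $(Q_1,\dots,Q_m;S)$ is \emph{admissible} for $\LL$ if $\tilde\Lambda$ is coercive.
\end{definition}

Since $\Lambda(\one\otimes I_k)=0$, we have $(\nabla\otimes I_k)\Lambda=\tilde\Lambda(\nabla\otimes I_k)$. Hence $\tilde\Lambda$ describes the action of the coupling on disagreements. The next lemma is the key step. It says that matrices with no common, unobserved, unstable eigenpair always have a stable admissible average.

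\begin{lemma}[Stabilization by admissible weights]\label{lem:weights}
Let $A_1,\dots,A_m\in\R^{k\times k}$, and let $R$ be a real matrix with $k$ columns. Suppose that
\begin{equation}\label{eq:nocommon}
\rank\col(sI-A_1,\dots,sI-A_m,R)=k\qquad\text{for all }s\in\C_0 .
\end{equation}
Then there are a tuple $(Q_1,\dots,Q_m;S)$, admissible for $\LL$, and a real matrix $G$ such that
\begin{equation}\label{eq:average}
\Sigma^{-1}\Big(\sum_{i}Q_iA_i+GR\Big)\quad\text{is Hurwitz.}
\end{equation}
\end{lemma}

The proof is constructive. It involves finitely many choices of vectors outside finitely many proper subspaces, at most one ordinary output-injection design, and a small perturbation. Given $\alpha$ and a scalar $\gamma>0$, we now select $T_i$, $G_i$ and $K_i$.

\medskip\noindent\textbf{Step 1.} For each source component $\cS$, take a positive left null vector $(\theta_i)_{i\in\cS}$ of $\cL_\cS$. Then $\diag(\theta_i)\cL_\cS$ is the Laplacian of a balanced, strongly connected graph. Let $V\in\R^{n\times k}$ be an orthonormal basis of $\bigcap_{i\in\cS}\ker C_i$, and complete it to orthonormal bases $T_i=[V\ V_i]$ of $\ker C_i$. Define
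\begin{equation}\label{eq:AR}
A_i:=V^\top D_i^xV+\alpha I_k,\qquad
R:=\col_{i\in\cS}\begin{bmatrix}N_i^xV\\ V_i^\top D_i^xV\end{bmatrix}.
\end{equation}

\noindent\textbf{Step 2.} Apply Lemma~\ref{lem:weights} to \eqref{eq:AR} with $\LL=\{\diag(\theta_i)\cL_\cS\}$. Partition $G$ into blocks $[G_i'\ J_i]$ conformably with $R$, so that $GR=\sum_{i\in\cS}(G_i'N_i^xV+J_iV_i^\top D_i^xV)$. For $i\in\cS$ set
\begin{equation}\label{eq:gains}
G_i=\begin{bmatrix}Q_i^{-1}G_i'\\0\end{bmatrix},\qquad
K_i=\gamma\theta_i\begin{bmatrix}Q_i&J_i\\0&I\end{bmatrix}^{-1}\begin{bmatrix}SV^\top\\V_i^\top\end{bmatrix}.
\end{equation}
If $k=0$, the lemma is not needed and \eqref{eq:gains} reads $G_i=0$, $K_i=\gamma\theta_iT_i^\top$.

\medskip\noindent\textbf{Step 3.} Let $\cF$ be the set of nodes outside the source components, and let $\cL_\cF$ be the corresponding principal submatrix of $\cL$. Choose $\theta_i>0$, $i\in\cF$, with $\He(\diag(\theta_i)\cL_\cF)\succ0$. For $i\in\cF$, take any orthonormal basis $T_i$ of $\ker C_i$ and set $G_i=0$, $K_i=\gamma\theta_iT_i^\top$.

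\medskip
A full-order observer is obtained by choosing $\beta>\alpha$, keeping $H_i$, and making the replacement
\begin{equation}\label{eq:full}
(E_i,F_i,L_i,K_i,T_i)\ \longmapsto\
\big(T_iE_iT_i^\top-\beta(I-T_iT_i^\top),\ T_iF_i,\ T_iL_i,\ T_iK_i,\ I_n\big).
\end{equation}

\begin{theorem}[Existence and order of a model-based DUIO]\label{thm:model}
For any fixed directed graph and any $\alpha\ge0$, the following are equivalent.
\begin{itemize}
\item[i)] There is an $\alpha$-DUIO \eqref{eq:general} of some order.
\item[ii)] There is a full-order consensus $\alpha$-DUIO.
\item[iii)] There is a reduced-order consensus $\alpha$-DUIO.
\item[iv)] Conditions \eqref{eq:R} and \eqref{eq:Z} hold.
\end{itemize}
Under iv), Steps 1--3 can be carried out for any local descriptions. For all sufficiently large $\gamma$, the observer \eqref{eq:consensus}, \eqref{eq:matrices} and its full-order version \eqref{eq:full} are then $\alpha$-DUIOs. If $(A,[B\ E])$ is controllable, every $\alpha$-DUIO \eqref{eq:general} has $\dim z_i\ge\nu_i$ at every node.
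\end{theorem}

\begin{remark}[The intersection condition]\label{rem:compare}
Assume \eqref{eq:R} and let $\bar H_i:=B_i^p(C_iB_i^p)^\dagger$. If $v\in\cZ_i(s)$, then $C_iv=0$ and $(I-\bar H_iC_i)Av=sv$. For $s\in\C_0$, the real and imaginary parts of $v$ therefore lie in the undetectable subspace $\mathcal U_i$ of $((I-\bar H_iC_i)A,C_i)$. On a strongly connected graph, the condition $\bigcap_i\mathcal U_i=\{0\}$ of \cite{Yang,CaoWang} thus implies \eqref{eq:Z} with $\alpha=0$. Section~\ref{sec:ex1} shows that the converse is false.
\end{remark}

The average \eqref{eq:average} does not involve the Laplacian. This allows one observer to serve a whole family of graphs.

\begin{theorem}[Switching graphs]\label{thm:switch}
Let $\alpha\ge0$, and let $\LL$ be a nonempty compact set of Laplacians of balanced, strongly connected graphs on $\cM$. The following are equivalent.
\begin{itemize}
\item[i)] Some reduced-order consensus observer with constant matrices is an $\alpha$-DUIO for every measurable signal $t\mapsto\cL(t)\in\LL$.
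\item[ii)] Conditions \eqref{eq:R} and \eqref{eq:Z} hold with $\cS=\cM$.
\end{itemize}
Under ii), such an observer is given by \eqref{eq:matrices} and Steps 1--2, with $\theta_i=1$, Lemma~\ref{lem:weights} applied to the set $\LL$, and $\gamma$ sufficiently large.
\end{theorem}

For instance, $\LL$ may consist of all connected undirected graphs on $\cM$ whose nonzero weights lie in a given compact subinterval of $(0,\infty)$. No dwell time is required.

\section{Distributed Data-driven State Estimation}\label{sec:data}

From now on the matrices in \eqref{eq:plant} and the integers $r_i$ are unknown. We use the offline information of \cite[Assumptions 4 and 5]{Wei}.

\begin{assumption}[Offline data]\label{ass:data}
Each node $i$ has recorded finitely many exact samples of $(u_i,y_i,\dot y_i,x,\dot x)$, which form the columns of $U_i,Y_i,\dot Y_i,X_i,\dot X_i$. If $W_i$ holds the corresponding unrecorded samples of $w_i$, then $\Omega_i:=\col(U_i,W_i,X_i)$ has full row rank.
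\end{assumption}

Different nodes may use different experiments. Online, node $i$ uses only $u_i$, $y_i$ and the estimates it receives.

\begin{problem}\label{prob:data}
Under Assumption~\ref{ass:data}, solve Problem~\ref{prob:model} using only the recorded matrices and the graph.
\end{problem}

\subsection{Zero Directions and Local Descriptions from Data}

Define
\[
\Delta_i:=\begin{bmatrix}U_i\\\dot Y_i\\X_i\end{bmatrix},\qquad
\rho_i:=\rank\begin{bmatrix}U_i\\X_i\\\dot X_i\end{bmatrix},\qquad
\cP_i(s):=\begin{bmatrix}sX_i-\dot X_i\\U_i\\Y_i\end{bmatrix}.
\]
The pencil $\cP_i$ is the one tested at a single node in \cite{Wei}. For a source component $\cS$, we couple these pencils through the Laplacian:
\[
\cP_\cS(s):=\begin{bmatrix}\diag_{i\in\cS}(\cP_i(s))\\ (\cL_\cS\otimes I_n)\diag_{i\in\cS}(X_i)\end{bmatrix}.
\]

\begin{lemma}[Model properties in terms of data]\label{lem:data}
Let Assumption~\ref{ass:data} hold.
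\begin{itemize}
\item[i)] Condition \eqref{eq:R} is equivalent to
\begin{equation}\label{eq:Rdata}
\rank\Delta_i=\rho_i\qquad\text{for all }i\in\cM .
\end{equation}
\item[ii)] For every source component $\cS$ and every $s\in\C$,
\[
\rank\cP_\cS(s)=\sum_{i\in\cS}\rho_i-\dim\bigcap_{i\in\cS}\cZ_i(s).
\]
\item[iii)] If \eqref{eq:Rdata} holds, the output matrix and a local description of node $i$ are given by
\begin{equation}\label{eq:fromdata}
C_i=Y_iX_i^\dagger,\qquad D_i=\dot X_i\Delta_i^\dagger,\qquad N_i=I-\Delta_i\Delta_i^\dagger .
\end{equation}
\end{itemize}
\end{lemma}

Part i) is \cite[Lemma 2]{Wei}. The formula for $C_i$ and the data equation $\dot X_i=D_i\Delta_i$ also come from that paper.

\subsection{Existence and Construction of a Reduced-order D-DUIO}

\begin{theorem}[Existence of a D-DUIO]\label{thm:exist}
Let Assumption~\ref{ass:data} hold, fix any directed graph, and let $\alpha\ge0$. An $\alpha$-DUIO \eqref{eq:general} exists if and only if \eqref{eq:Rdata} holds and
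\begin{equation}\label{eq:Zdata}
\rank\cP_\cS(s)=\sum_{i\in\cS}\rho_i\qquad\text{for all source components $\cS$ and all }s\in\C_\alpha .
\end{equation}
Under \eqref{eq:Rdata}, the rank of $\cP_\cS(s)$ can fall below $\sum_{i\in\cS}\rho_i$ only at eigenvalues of $T_j^\top D_j^xT_j$, where $j$ is any one node of $\cS$. Let $\mathcal N\subset\C$ be the finite set of points at which this happens for some $\cS$. Then the achievable rates are exactly those with
\[
0\le\alpha<-\max_{s\in\mathcal N}\operatorname{Re}s,
\]
where the upper bound is $+\infty$ if $\mathcal N$ is empty.
\end{theorem}

Our main result states that, whenever the problem is solvable, the data also deliver a reduced-order solution.

\begin{theorem}[Construction of a D-DUIO]\label{thm:construct}
Let Assumption~\ref{ass:data} hold, fix any directed graph, let $\alpha\ge0$, and suppose that \eqref{eq:Rdata} and \eqref{eq:Zdata} hold. Compute $C_i,D_i,N_i$ by \eqref{eq:fromdata}, then $T_i,G_i,K_i$ by Steps 1--3, and then $E_i,F_i,L_i,H_i$ by \eqref{eq:matrices}. For all sufficiently large $\gamma$, the following facts hold.
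\begin{itemize}
\item[i)] The observer \eqref{eq:consensus} is an $\alpha$-DUIO of order $n-\rank Y_i$ at node $i$. If $(A,[B\ E])$ is controllable, no $\alpha$-DUIO \eqref{eq:general} has smaller order at any node.
\item[ii)] The replacement \eqref{eq:full} gives an $\alpha$-DUIO with the full-order architecture of \cite{Wei}.
\item[iii)] Suppose that $\cL$ belongs to a set $\LL$ as in Theorem~\ref{thm:switch}, and that Steps 1--2 are run with this set and $\theta_i=1$. Then the observer in i) is an $\alpha$-DUIO for every measurable signal $\cL(t)\in\LL$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison and scope]
The hypotheses of \cite[Theorem 4]{Wei} are the special case in which $\alpha=0$, the graph is undirected and connected, and $\cZ_1(s)=\{0\}$ on $\C_0$. The greater generality has a cost: Steps 1--2 use the descriptions of all nodes of a source component, so these must be gathered once, offline (see Section~\ref{sec:ex2}). For a fixed graph, a candidate $\gamma$ can be certified from the data, because the matrix in \eqref{eq:error} is known. Our necessity and minimality statements concern the class \eqref{eq:general}. They do not apply to discontinuous observers such as those of \cite{ZhaoGeo,CaoYin}, which can work without \eqref{eq:R}, or to schemes that transmit signals other than estimates.
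\end{remark}

\section{Numerical Examples}\label{sec:examples}

Both examples can be checked by hand. They have no disturbance, and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=[b_1\ \cdots\ b_M],\qquad
b_j=\begin{bmatrix}1\\-j\end{bmatrix},\qquad C_i=[1\ \ 0].
\]
Node $i$ measures every entry of $u$ except the $i$th, so $B_i^p=b_i$ and \eqref{eq:R} holds. Let $v_0:=\col(0,1)$. Then $\cZ_i(s)$ is spanned by $v_0$ when $s=i$, and it is zero otherwise.

\subsection{Comparison with Earlier Conditions}\label{sec:ex1}

Let $M=2$ and $a_{12}=a_{21}=1$. Each node has an unstable zero, so \cite[Theorem 4]{Wei} does not apply. Both undetectable subspaces are spanned by $v_0$, so the condition of \cite{Yang,CaoWang} fails. Node $i$ cannot distinguish the trajectory $v_0e^{st}$, $s=i$, from zero. Every functional that a node can reconstruct alone therefore vanishes on $v_0$, and the conditions of \cite{ZhaoGeo,CaoYin} fail as well. But the two zeros are different, so $\mathcal N=\emptyset$ and every rate is achievable.

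Take samples with $\Omega_i=I_4$. Then
\[
\Delta_1=\Delta_2=\begin{bmatrix}1&0&0&0\\1&1&0&1\\0&0&1&0\\0&0&0&1\end{bmatrix},\quad
\dot X_1=\begin{bmatrix}1&1&0&1\\-2&-1&0&0\end{bmatrix},\quad
\dot X_2=\begin{bmatrix}1&1&0&1\\-1&-2&0&0\end{bmatrix}.
\]
Here $N_i=0$ and $T_i=v_0$. With $K_i=\kappa_iv_0^\top$, formulas \eqref{eq:fromdata} and \eqref{eq:matrices} give two scalar observers:
\begin{align*}
\dot z_1&=z_1-u_1-y_1+\kappa_1v_0^\top(\hat x_2-\hat x_1), & \hat x_1&=\col(y_1,\ z_1-y_1),\\
\dot z_2&=2z_2+u_2-4y_2+\kappa_2v_0^\top(\hat x_1-\hat x_2), & \hat x_2&=\col(y_2,\ z_2-2y_2).
\end{align*}
The characteristic polynomial of \eqref{eq:error} is
\[
s^2+(\kappa_1+\kappa_2-3)s+(2-2\kappa_1-\kappa_2).
\]
The choice $(\kappa_1,\kappa_2)=(-6,12)$ places its roots at $-1$ and $-2$. Every stabilizing choice has $\kappa_1<-1$ and $\kappa_2>0$. Node 1 must push its estimate \emph{away} from that of its neighbor, which is why Definition~\ref{def:adm} allows negative weights.

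\subsection{A Directed Ring}\label{sec:ex2}

Let $M=3$ and $a_{21}=a_{32}=a_{13}=1$. Now $E_i=i$. The weights $(Q_1,Q_2,Q_3;S)=(3,-1,-1;-1)$ are admissible by fact (A) in Appendix~\ref{app:weights}, and the average \eqref{eq:average} for $\alpha=0$ equals $-2$. Formula \eqref{eq:gains} gives $(\kappa_1,\kappa_2,\kappa_3)=\gamma(-1/3,1,1)$. For $\gamma=30$, the error polynomial is
\[
(s-11)(s+28)(s+27)+9000=s^3+44s^2+151s+684,
\]
which is Hurwitz because $44\cdot151>684$.

Finally, keep this plant but retain only two nodes $i<j$, joined by an undirected link of unit weight. Stability requires $\kappa_i+\kappa_j>i+j$ and $j\kappa_i+i\kappa_j<ij$, and hence $\kappa_i<0<\kappa_j$. So node 2 needs a positive gain when paired with node 1 and a negative gain when paired with node 3. For this observer, its gain cannot be chosen from its own data alone.

\section{Conclusions}

We characterized, on arbitrary fixed directed graphs, the existence and the achievable decay rates of linear DUIOs of the form \eqref{eq:general}. Besides the local rank condition, the only obstruction is a zero that all nodes of a source component share together with its direction. In its absence, static consensus gains suffice at order $n-\rank C_i$, which is minimal in the class for controllable plants. Both the test and the design can be carried out from sufficiently rich, noise-free offline data. We have not addressed noisy records, the size of the gains, or switching graphs that are unbalanced or only jointly connected.

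\begin{thebibliography}{99}\small

\bibitem{Barkai} G.~Barkai, L.~Mirkin, and D.~Zelazo. On the internal stability of diffusively coupled multi-agent systems and the dangers of cancel culture. arXiv:2210.06149, 2022.

\bibitem{BP} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{CaoWang} G.~Cao and J.~Wang. Distributed unknown input observer. \emph{IEEE Trans. Automatic Control}, 68:8244--8251, 2023.

\bibitem{CaoWangRed} G.~Cao and J.~Wang. A distributed reduced-order unknown input observer. \emph{Automatica}, 2023.

\bibitem{CaoYin} G.~Cao and X.~Yin. Distributed observer and controller design for linear systems: A separation-based approach. arXiv:2512.00393, 2025.

\bibitem{DFV} G.~Disar\`o, G.~Fattore, and M.~E. Valcher. Distributed state estimation for discrete-time LTI systems in the presence of unknown inputs. \emph{IEEE Trans. Automatic Control}, 2025.

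\bibitem{DV} G.~Disar\`o and M.~E. Valcher. On the equivalence of model-based and data-driven approaches to the design of unknown-input observers. arXiv:2311.00673, 2023.

\bibitem{DVred} G.~Disar\`o and M.~E. Valcher. Data-driven reduced-order unknown-input observers. arXiv:2403.13471, 2024.

\bibitem{Han} W.~Han, H.~L. Trentelman, Z.~Wang, and Y.~Shen. Towards a minimal order distributed observer for linear systems. \emph{Systems \& Control Letters}, 114:59--65, 2018.

\bibitem{Hautus} M.~L.~J. Hautus. Strong detectability and observers. \emph{Linear Algebra and its Applications}, 50:353--368, 1983.

\bibitem{Heymann} M.~Heymann. Comments on ``On pole assignment in multi-input controllable linear systems''. \emph{IEEE Trans. Automatic Control}, 13:748--749, 1968.

\bibitem{LeeShim} J.~G. Lee and H.~Shim. A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling. \emph{Automatica}, 117:108952, 2020.

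\bibitem{ParkMartins} S.~Park and N.~C. Martins. Design of distributed LTI observers for state omniscience. \emph{IEEE Trans. Automatic Control}, 62:561--576, 2017.

\bibitem{Turan} M.~S. Turan and G.~Ferrari-Trecate. Data-driven unknown-input observers and state estimation. \emph{IEEE Control Systems Letters}, 6:1424--1429, 2022.

\bibitem{WangDavison} S.-H. Wang and E.~J. Davison. On the stabilization of decentralized control systems. \emph{IEEE Trans. Automatic Control}, 18:473--478, 1973.

\bibitem{Wei} Y.~Wei, G.~Disar\`o, W.~Liu, J.~Sun, M.~E. Valcher, and G.~Wang. Distributed data-driven unknown-input observers for state estimation. arXiv:2401.04660, 2024.

\bibitem{Yang} G.~Yang, A.~Barboni, H.~Rezaee, and T.~Parisini. State estimation using a network of distributed observers with unknown inputs. \emph{Automatica}, 146:110631, 2022.

\bibitem{ZhaoCtrl} R.~Zhao, G.~Yang, B.~Chen, and T.~Parisini. Distributed output-feedback control for linear multichannel systems. arXiv:2611.18085, 2026.

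\bibitem{ZhaoGeo} R.~Zhao, G.~Yang, T.~Parisini, and B.~Chen. Distributed unknown input observer design: A geometric approach. arXiv:2603.18335, 2026.

\end{thebibliography}

\appendix

\section{Two Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Coercive families]\label{lem:coercive}
Consider continuous matrix families on a compact set $\LL$.
\begin{itemize}
\item[i)] A block upper triangular family with two coercive diagonal blocks is coercive.
\item[ii)] Let $\Psi$ be coercive, and let $O=\left[\begin{smallmatrix}O_{11}&O_{12}\\O_{21}&O_{22}\end{smallmatrix}\right]$ be constant with $O_{11}$ Hurwitz. There are $P\succ0$ and $\gamma^*$ such that
\[
\He\big(P[O-\gamma\diag(0,\Psi(\cL))]\big)\preceq-I\qquad\text{for all }\cL\in\LL,\ \gamma\ge\gamma^* .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By compactness, the matrix $P$ of a coercive family can be scaled so that $\He(P\Psi(\cL))\succeq I$ on $\LL$.

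i) Take such matrices $P_1,P_2$ for the diagonal blocks, and let $\Psi_{12}$ be the off-diagonal block. By a Schur complement, $\diag(P_1,\tau P_2)$ works for every $\tau>\max_{\cL}\|P_1\Psi_{12}(\cL)\|^2$.

ii) Choose $P=\diag(P_1,P_2)\succ0$ with $\He(P_1O_{11})=-2I$ and $\He(P_2\Psi(\cL))\succeq I$. Put $b=\|P_1O_{12}+O_{21}^\top P_2\|$ and $c=\|\He(P_2O_{22})\|$. At $\col(\mu,\phi)$, the quadratic form in question is at most
\[
-2\|\mu\|^2+2b\|\mu\|\|\phi\|+(c-\gamma)\|\phi\|^2\le-\|\mu\|^2+(b^2+c-\gamma)\|\phi\|^2 .
\]
Take $\gamma^*=1+b^2+c$.
\end{proof}

\begin{lemma}[Rank completion]\label{lem:rows}
Let $\Gamma(s)$ and $\Xi(s)$ be real polynomial matrices with $k$ columns such that $\col(\Gamma(s),\Xi(s))$ has rank $k$ on $\C_0$. Let $1\le\ell\le k$. Suppose that $\rank\Gamma(s)\ge\ell-1$ on $\C_0$, and that $\rank\Gamma(s)\ge\ell$ for all but finitely many $s$. Then the real matrices $Q$ with $k-\ell+1$ rows for which $\col(\Gamma(s),Q\Xi(s))$ has rank $k$ on $\C_0$ form a dense set.
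\end{lemma}

\begin{proof}
Say that a polynomial matrix has \emph{level} $j$ if its rank is at least $j-1$ on $\C_0$ and at least $\min(j,k)$ at all but finitely many points. Suppose that $\Gamma'$ contains the rows of $\Gamma$ and has level $j\le k$. Mark the finitely many points of $\C_0$ at which its rank is $j-1$. Also mark one point $s_0\in\C_0$ at which its rank is at least $j$.

At each marked point $s$ with $\rank\Gamma'(s)<k$, pick $v_s\ne0$ in $\ker\Gamma'(s)$. By hypothesis $\Xi(s)v_s\ne0$, so the real rows $\omega$ with $\omega\Xi(s)v_s=0$ form a proper subspace. Choose $\omega$ outside these finitely many subspaces, as close as desired to any prescribed row. Appending $\omega\Xi(s)$ to $\Gamma'(s)$ raises the rank at each of these points.

The new matrix has rank at least $j$ on $\C_0$. Its rank is at least $\min(j+1,k)$ at $s_0$, and hence at all but finitely many points, because minors are polynomials. So it has level $j+1$. Starting from $\Gamma$, which has level $\ell$, we reach level $k+1$ after $k-\ell+1$ steps. This means rank $k$ on $\C_0$.
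\end{proof}

\section{Proof of Lemma~\ref{lem:local}}

Under \eqref{eq:R}, the matrix $\bar H_i=B_i^p(C_iB_i^p)^\dagger$ satisfies $\bar H_iC_iB_i^p=B_i^p$. Hence \eqref{eq:description} holds with
\[
D_i=\big[(I-\bar H_iC_i)B_i^m\ \ \ \bar H_i\ \ \ (I-\bar H_iC_i)A\big],\qquad N_i=I-\Theta_i\Theta_i^\dagger .
\]
Now let $(D_i,N_i)$ be any local description.

i) The equality $N_i^xv=0$ means that $\col(0,0,v)\in\range\Theta_i$. Equivalently, $C_i(Av+B_i^pw)=0$ for some $w$. For any such $w$,
\begin{equation}\label{eq:Dv}
D_i^xv=D_i\Theta_i\col(0,w,v)=Av+B_i^pw\in\ker C_i .
\end{equation}
If $v\in\cZ_i(s)$, choose $w$ with $Av+B_i^pw=sv$. This vector lies in $\ker C_i$, so $N_i^xv=0$ and $D_i^xv=sv$. Conversely, assume the two equalities in the statement. By \eqref{eq:Dv}, the vector $(D_i^x-sI)v$ lies in $\ker C_i=\range T_i$. It is annihilated by $T_i^\top$, so it is zero. Thus $sv=Av+B_i^pw$ and $v\in\cZ_i(s)$.

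ii) By \eqref{eq:description}, every trajectory satisfies $T_i^\top\dot x=\Pi_i^uu_i+\Pi_i^y\dot y_i+\Pi_i^xx$ almost everywhere. Let $\zeta_i:=T_i^\top x-\Pi_i^yy_i$. Since $T_iT_i^\top+C_i^\dagger C_i=I$, we obtain
\[
x=T_i\zeta_i+H_iy_i,\qquad
\dot\zeta_i=\Pi_i^uu_i+\Pi_i^xx=E_i\zeta_i+F_iu_i+L_iy_i .
\]
With $\varepsilon_i:=\zeta_i-z_i$, it follows that $e_i=T_i\varepsilon_i$ and $\dot\varepsilon_i=E_i\varepsilon_i-K_i\sum_ja_{ij}(e_i-e_j)$. This is \eqref{eq:error}. The computation is also valid for time-varying weights. \qed

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

We first establish three facts about admissibility. Call $q\in\R^m$ a \emph{signed average} if its entries are nonzero, sum to one, and are either all positive or all negative except one. Set $\sigma(q)=1$ if all entries are positive, and $\sigma(q)=-1$ otherwise.

For $m\ge2$, every vector $(t,1-t,0,\dots,0)$, $t\in\R$, is a limit of signed averages. If $0\le t\le1$, use vectors with positive entries. Otherwise, make the zero entries slightly negative and compensate in the positive one.

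\medskip\noindent\textbf{(A)} \emph{If $q$ is a signed average, then $(q_1I,\dots,q_mI;\sigma(q)I)$ is admissible.}

By taking Kronecker products, it suffices to treat size one. Write $\sigma=\sigma(q)$ and $P_q=\diag(\sigma q_i)$, so that $\Lambda=P_q^{-1}\cL$. The hyperplane $\mathcal H=\{\xi:q^\top\xi=0\}$ is complementary to $\one$. It is $\Lambda$-invariant because $q^\top\Lambda=\sigma\one^\top\cL=0$. Hence $\nabla|_{\mathcal H}$ is a similarity, independent of $\cL$, between $\Lambda|_{\mathcal H}$ and $\tilde\Lambda$. By \eqref{eq:balanced} and connectivity,
\[
\xi^\top P_q\Lambda\xi=\xi^\top\cL\xi>0\qquad\text{for }0\ne\xi\in\mathcal H .
\]
It remains to show that $P_q$ is positive definite on $\mathcal H$. This is clear if $\sigma=1$. Otherwise, say $q_1$ is the positive entry. Then $\sum_{j\ge2}|q_j|=q_1-1$, and $q_1\xi_1=\sum_{j\ge2}|q_j|\xi_j$ on $\mathcal H$. The Cauchy--Schwarz inequality gives $q_1^2\xi_1^2\le(q_1-1)\sum_{j\ge2}|q_j|\xi_j^2$. Therefore, for $0\neq\xi\in\mathcal H$,
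\[
\xi^\top P_q\xi=\sum_{j\ge2}|q_j|\xi_j^2-q_1\xi_1^2\ \ge\ \frac1{q_1}\sum_{j\ge2}|q_j|\xi_j^2>0 .
\]

\noindent\textbf{(B)} \emph{If all $Q_i$ are close enough to $I$, then $(Q_1,\dots,Q_m;I)$ is admissible.}

For $Q_i=I$, this follows from (A) with $q_i=1/m$ and a positive rescaling. The strict inequality defining coercivity persists under small changes of the $Q_i$, since $\LL$ is compact.

\medskip\noindent\textbf{(C)} \emph{If $(Q_1',\dots,Q_m';S')$ and $(Q_1'',\dots,Q_m'';S'')$ are admissible, then so is the tuple}
\[
Q_i=\begin{bmatrix}Q_i'&*\\0&Q_i''\end{bmatrix},\qquad S=\diag(S',S''),
\]
\emph{whatever the starred blocks are.}

Indeed, $Q_i$, $S$ and $\Sigma$ are nonsingular. After a fixed permutation of coordinates, $\tilde\Lambda$ is block upper triangular, and its diagonal blocks are the matrices $\tilde\Lambda$ of the two given tuples. Lemma~\ref{lem:coercive}\,i) applies.

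\medskip
Let $\Xi(s):=\col(sI-A_1,\dots,sI-A_m)$. We distinguish four cases, and take $G=0$ in the last three.

\medskip\noindent\emph{Case 1: $R\ne0$.} Apply Lemma~\ref{lem:rows} with $\Gamma=R$ and $\ell=1$. It gives $Q=[Q_1\ \cdots\ Q_m]$, close enough to $[I\ \cdots\ I]$ for (B) to hold, such that $\col(R,\,s\Sigma-\sum_iQ_iA_i)$ has rank $k$ on $\C_0$. By the Popov--Belevitch--Hautus test, the pair $(\Sigma^{-1}\sum_iQ_iA_i,R)$ is detectable. Hence some $G$ satisfies \eqref{eq:average}. Take $S=I$.

\medskip\noindent\emph{Case 2: $R=0$ and all $A_i$ are equal.} By \eqref{eq:nocommon}, their common value is Hurwitz. Take $Q_i=S=I$.

\medskip\noindent\emph{Case 3: $R=0$ and $A_i=\lambda_iI$ for all $i$, with the $\lambda_i$ not all equal.} Relabel the nodes so that $\lambda_1\ne\lambda_2$, and choose $t$ with $t\lambda_1+(1-t)\lambda_2<0$. A signed average $q$ close to $(t,1-t,0,\dots,0)$ has $\sum_iq_i\lambda_i<0$. Use (A).

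\medskip\noindent\emph{Case 4: $R=0$, the $A_i$ are not all equal, and one of them is not a multiple of $I$.} Then $k,m\ge2$. Relabel the nodes so that $A_1$ is not a multiple of $I$ and $A_2\ne A_1$. Choose a unit vector $c\in\R^k$ such that
\[
h:=c^\top(A_1-A_2)\ne0\qquad\text{and}\qquad c^\top A_1\text{ is not a multiple of }c^\top .
\]
This is possible because the excluded vectors lie in finitely many proper subspaces. A common change of basis for the $A_i$, the $Q_i$ and $S$ preserves admissibility and \eqref{eq:average}. We may therefore assume that $c$ is the last standard basis vector.

The matrix $\Gamma(s):=\col(h,\,c^\top(sI-A_1))$ has rank at least one everywhere. It has rank two except at one point at most. Indeed, rank one at two different points would make both $c^\top$ and $c^\top A_1$ multiples of $h$, contrary to the choice of $c$. Since $\Xi$ has rank $k$ on $\C_0$, Lemma~\ref{lem:rows} applies with $\ell=2$. It gives matrices $\bar Q_i\in\R^{(k-1)\times k}$ such that
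\begin{equation}\label{eq:case4}
\rank\col\Big(h,\ c^\top(sI-A_1),\ \sum_i\bar Q_i(sI-A_i)\Big)=k\qquad\text{on }\C_0 .
\end{equation}
We take each $\bar Q_i$ so close to $[I_{k-1}\ 0]$ that the leading square blocks $Q_i'$ satisfy (B). Set
\[
Q_1^0:=\col(\bar Q_1,c^\top),\qquad Q_i^0:=\col(\bar Q_i,0)\quad(i\ge2),\qquad\Sigma:=\sum_iQ_i^0 .
\]
The matrix $\Sigma$ is block upper triangular with diagonal blocks $\sum_iQ_i'$ and $1$, so it is nonsingular. The rows of $s\Sigma-\sum_iQ_i^0A_i$ are the rows in \eqref{eq:case4} other than $h$. Thus $(\Sigma^{-1}\sum_iQ_i^0A_i,h)$ is detectable, and there is $g\in\R^k$ for which
\[
\Sigma^{-1}\Big(\sum_iQ_i^0A_i+gh\Big)\quad\text{is Hurwitz.}
\]

We now realize the injection $gh$ through the weights. Add $gc^\top$ to $Q_1^0$ and subtract it from $Q_2^0$. This leaves $\Sigma$ unchanged and adds $gc^\top(A_1-A_2)=gh$ to the weighted sum. Only last columns are modified. The weights therefore remain block upper triangular with leading blocks $Q_i'$, and their last diagonal entries become
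\[
(1+g_k,\,-g_k,\,0,\dots,0).
\]
Replace this vector by a nearby signed average $q$, and call the resulting matrices $Q_i$. Their sum is still $\Sigma$, and $\Sigma^{-1}\sum_iQ_iA_i$ is Hurwitz if $q$ is close enough. With $S=\diag(I_{k-1},\sigma(q))$, the tuple is admissible by (A), (B) and (C). \qed

\section{Proofs of Theorems~\ref{thm:model} and~\ref{thm:switch}}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Both ii) and iii) imply i). We show that i) implies iv) and the order bound, and then that iv) implies iii) and ii).

\medskip\noindent\emph{Necessity of \eqref{eq:R}, and the order bound.}
Let \eqref{eq:general} be an $\alpha$-DUIO. The plant and the observer together form an LTI system with state $(x,z)$ and input $(u,d)$. Let $\mathcal R$ be its reachable subspace. Starting from the origin, a suitable input visits any given point of $\mathcal R$ at every positive integer time. The errors are linear functions of $(x,z)$ and tend to zero, so
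\begin{equation}\label{eq:reach}
(I-H_iC_i)x=T_iz_i\qquad\text{for all }(x,z)\in\mathcal R,\ i\in\cM .
\end{equation}
The subspace $\mathcal R$ contains the range of the input matrix, that is, all points $(Bu+Ed,\col(F_ju_j))$. Choosing $u_i=0$ and $w_i$ arbitrary in \eqref{eq:reach} gives $H_iC_iB_i^p=B_i^p$. This implies \eqref{eq:R}.

If $(A,[B\ E])$ is controllable, every $x\in\R^n$ occurs in \eqref{eq:reach}. Hence $\ker C_i\subseteq\range T_i$, and $\dim z_i\ge\nu_i$.

\medskip\noindent\emph{Necessity of \eqref{eq:Z}.}
Factoring out the unobservable subspace of each pair $(E_i,T_i)$ does not change the estimates, so we assume these pairs observable. Let $T:=\diag(T_i)$. The state matrix of the observer network is $\Phi=\diag(E_i)+[a_{ij}K_{ij}]T$. It arises from $\diag(E_i)$ by output injection, so $(\Phi,T)$ is observable. With the plant at rest we get $e^{\alpha t}Te^{\Phi t}\to0$. Hence $\Phi$ has no eigenvalue in $\C_\alpha$.

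Let $\cS$ be a source component, $s\in\C_\alpha$, and $v\in\bigcap_{i\in\cS}\cZ_i(s)$. By linearity we may use complex signals. Fix $i\in\cS$. There is an input proportional to $e^{st}$, with $u_i=0$, for which $x=ve^{st}$ is a trajectory. Since $s$ is not an eigenvalue of $\Phi$, the observer has a corresponding solution proportional to $e^{st}$. Its errors are constant multiples of $e^{st}$, and they must vanish because $\operatorname{Re}s+\alpha\ge0$. So all estimates equal $ve^{st}$. Writing $z_i=\chi_ie^{st}$ and using $u_i=0$, $y_i=0$, we obtain from the equations of node $i$
\begin{equation}\label{eq:paste}
s\chi_i=E_i\chi_i+\sum_ja_{ij}K_{ij}v,\qquad T_i\chi_i=v .
\end{equation}
Repeat this for each $i\in\cS$, with an input that may depend on $i$. Only nodes $j\in\cS$ contribute to the sum in \eqref{eq:paste}, and for these $v=T_j\chi_j$. Thus $\chi:=\col_{i\in\cS}(\chi_i)$ satisfies $\Phi_\cS\chi=s\chi$, where $\Phi_\cS$ is the principal block of $\Phi$ indexed by $\cS$. Since $\cS$ receives no link from outside, every eigenvalue of $\Phi_\cS$ is an eigenvalue of $\Phi$. Therefore $\chi=0$ and $v=0$.

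\medskip\noindent\emph{Sufficiency: source components.}
Assume iv), and fix local descriptions and a source component $\cS$. We first check \eqref{eq:nocommon} for the matrices \eqref{eq:AR}. Let $s\in\C_0$, and suppose that $A_i\xi=s\xi$ for all $i\in\cS$ and $R\xi=0$. Then $v:=V\xi$ lies in every $\ker C_i$, $i\in\cS$, and
\[
N_i^xv=0,\qquad V^\top D_i^xv=(s-\alpha)V^\top v,\qquad V_i^\top D_i^xv=0=(s-\alpha)V_i^\top v .
\]
Lemma~\ref{lem:local}\,i) gives $v\in\cZ_i(s-\alpha)$ for all $i\in\cS$. Since $s-\alpha\in\C_\alpha$, condition \eqref{eq:Z} forces $\xi=0$. So Step 2 can be carried out.

In this part of the proof, $\cL=[l_{ij}]$ denotes an element of the set $\LL$ used in Step 2. It already includes the factors $\theta_i$. Write $e^{\alpha t}\varepsilon_i=\col(\xi_i,\eta_i)$ according to $T_i=[V\ V_i]$. By \eqref{eq:error}, these variables form an autonomous system with state matrix $\Phi^0-\gamma\Psi(\cL)$, where $\Phi^0:=\diag_{i\in\cS}(E_i+\alpha I)$. We have $V^\top T_j=[I\ \ 0]$ and $V_i^\top T_j=[0\ \ V_i^\top V_j]$. By \eqref{eq:gains}, $\Psi(\cL)$ therefore maps $(\xi,\eta)$ to the pair $(\xi',\eta')$ determined by
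\begin{equation}\label{eq:Psi}
Q_i\xi_i'+J_i\eta_i'=S\sum_jl_{ij}\xi_j,\qquad
\eta'=\Upsilon(\cL)\eta,
\end{equation}
where $\Upsilon(\cL):=\diag(V_i)^\top(\cL\otimes I_n)\diag(V_i)$.

By \eqref{eq:balanced}, $\eta^\top\Upsilon\eta\ge0$, with equality only if all vectors $V_i\eta_i$ coincide. Their common value then lies in $\bigcap_{i\in\cS}\ker C_i=\range V$ and is orthogonal to $\range V$, so $\eta=0$. Hence $\Upsilon$ is coercive, with $P=I$.

Introduce the coordinates
\[
\mu:=\Sigma^{-1}\sum_{i\in\cS}(Q_i\xi_i+J_i\eta_i),\qquad
\phi:=\col\big((\nabla\otimes I_k)\xi,\ \eta\big).
\]
The equality $\phi=0$ means that $\eta=0$ and $\xi_i=\mu$ for all $i$. So this square change of coordinates is invertible, and it is the same for all $\cL\in\LL$. Summing the first equation of \eqref{eq:Psi} over $i$ and using $\one^\top\cL=0$ shows that the $\mu$-coordinate of $(\xi',\eta')$ is zero. Moreover, $\xi'=\Lambda(\cL)\xi-\diag(Q_i^{-1}J_i)\Upsilon(\cL)\eta$. In the new coordinates, $\Psi(\cL)$ is therefore
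\[
\diag\big(0,\hat\Psi(\cL)\big),\qquad
\hat\Psi(\cL)=\begin{bmatrix}\tilde\Lambda(\cL)&*\\0&\Upsilon(\cL)\end{bmatrix}.
\]
The family $\hat\Psi$ is coercive by admissibility and Lemma~\ref{lem:coercive}\,i).

The $(\mu,\mu)$ block of $\Phi^0$ is found by setting $\phi=0$. By \eqref{eq:matrices}, \eqref{eq:AR} and \eqref{eq:gains}, it equals
\begin{align*}
\Sigma^{-1}\sum_{i\in\cS}[Q_i\ \ J_i](E_i+\alpha I)\begin{bmatrix}I_k\\0\end{bmatrix}
&=\Sigma^{-1}\sum_{i\in\cS}[Q_i\ \ J_i]\begin{bmatrix}A_i+Q_i^{-1}G_i'N_i^xV\\ V_i^\top D_i^xV\end{bmatrix}\\
&=\Sigma^{-1}\Big(\sum_{i\in\cS}Q_iA_i+GR\Big),
\end{align*}
which is Hurwitz. Lemma~\ref{lem:coercive}\,ii) now gives $P\succ0$ and $\gamma^*$ such that, in the coordinates $(\mu,\phi)$,
\begin{equation}\label{eq:lyap}
\He\big(P[\Phi^0-\gamma\Psi(\cL)]\big)\preceq-I\qquad\text{for all }\cL\in\LL,\ \gamma\ge\gamma^* .
\end{equation}
In particular, $\Phi^0-\gamma\Psi(\cL)$ is Hurwitz. If $k=0$, the same argument applies with $\xi$ and $\mu$ absent.

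\medskip\noindent\emph{Sufficiency: the remaining nodes.}
We return to the Laplacian of the whole graph. The matrix $\cL_\cF$ has nonpositive off-diagonal entries and nonnegative row sums. It is also nonsingular. To see this, extend a real null vector by zero outside $\cF$. Each entry indexed by $\cF$ is then a weighted mean of the entries at its in-neighbors. The largest modulus thus propagates backwards along links until it reaches a source component, where the entries are zero.

So $\cL_\cF$ is a nonsingular M-matrix. For every such matrix there is a positive diagonal matrix $\diag(\theta_i)$ with $\He(\diag(\theta_i)\cL_\cF)\succ0$ \cite[Chapter 6, Theorem 2.3]{BP}. Hence Step 3 can be carried out. After adding $\alpha I$, the diagonal block of \eqref{eq:error} indexed by $\cF$ is
\[
\diag(E_i+\alpha I)-\gamma\diag(T_i)^\top\big((\diag(\theta_i)\cL_\cF)\otimes I_n\big)\diag(T_i).
\]
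Its symmetric part is negative definite for large $\gamma$.

When the source components are listed first, the matrix in \eqref{eq:error} is block lower triangular. For large $\gamma$, none of its diagonal blocks has an eigenvalue in $\C_\alpha$. By Lemma~\ref{lem:local}\,ii), this proves iii).

\medskip\noindent\emph{The full-order observer.}
Let $\bar z_i$ be the state after the replacement \eqref{eq:full}. Put $z_i:=T_i^\top\bar z_i$ and $z_i^\perp:=(I-T_iT_i^\top)\bar z_i$. Then $\dot z_i^\perp=-\beta z_i^\perp$, while $z_i$ satisfies the differential equation in \eqref{eq:consensus} with the reduced-order matrices. With $\varepsilon_i=\zeta_i-z_i$ as in the proof of Lemma~\ref{lem:local}, we have $e_i=T_i\varepsilon_i-z_i^\perp$. So $\varepsilon$ obeys \eqref{eq:error} with an additive term of size $O(e^{-\beta t})$. Since $\beta>\alpha$, it follows that $e^{\alpha t}e_i(t)\to0$. This proves ii).
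\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
For necessity, take $\cL(t)$ constant and apply Theorem~\ref{thm:model}. For sufficiency, repeat the argument for source components with $\cS=\cM$, $\theta_i=1$ and the given set $\LL$. The observer matrices, the coordinates $(\mu,\phi)$, the matrix $P$ and the threshold $\gamma^*$ are the same for all $\cL\in\LL$. By \eqref{eq:lyap}, the quadratic form defined by $P$ decays exponentially along $e^{\alpha t}\varepsilon(t)$, for every measurable signal $\cL(t)\in\LL$.
\end{proof}

\section{Proof of Lemma~\ref{lem:data}}

The data satisfy
\[
\Delta_i=\Theta_i\Omega_i,\qquad \dot X_i=[B_i^m\ \ B_i^p\ \ A]\Omega_i,\qquad Y_i=C_iX_i,
\]
and $\Omega_i$ has full row rank.

i) It follows that $\rho_i=\dim u_i+r_i+n$ and $\rank\Delta_i=\dim u_i+\rank(C_iB_i^p)+n$. These numbers agree exactly when $\rank(C_iB_i^p)=r_i$.

ii) We can write $\cP_\cS(s)=\mathcal Q(s)\diag_{i\in\cS}(\Omega_i)$, where $\mathcal Q(s)$ maps a tuple $(u_i,w_i,v_i)_{i\in\cS}$ to
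\[
\big((sI-A)v_i-B_i^mu_i-B_i^pw_i,\ u_i,\ C_iv_i\big)_{i\in\cS}
\quad\text{and}\quad(\cL_\cS\otimes I_n)\col(v_i).
\]
The matrix $\mathcal Q(s)$ has $\sum_{i\in\cS}\rho_i$ columns and the same rank as $\cP_\cS(s)$. A tuple lies in its kernel exactly when all $v_i$ equal one vector $v$ and, for all $i\in\cS$,
\[
u_i=0,\qquad C_iv=0,\qquad B_i^pw_i=(sI-A)v .
\]
Since $B_i^p$ is injective, $v$ determines the tuple. The kernel is thus isomorphic to $\bigcap_{i\in\cS}\cZ_i(s)$, and the rank formula follows.

iii) The matrix $X_i$ has full row rank, so $C_i=Y_iX_i^\dagger$. Next, $\ker N_i=\range\Delta_i=\range\Theta_i$. By i) and Lemma~\ref{lem:local}, some matrix $D_i^0$ satisfies $D_i^0\Theta_i=[B_i^m\ B_i^p\ A]$, and hence $\dot X_i=D_i^0\Delta_i$. Consequently,
\[
D_i\Theta_i\Omega_i=D_i^0\Delta_i\Delta_i^\dagger\Delta_i=\dot X_i=[B_i^m\ \ B_i^p\ \ A]\Omega_i .
\]
Cancelling $\Omega_i$ gives \eqref{eq:description}. \qed

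\section{Proofs of Theorems~\ref{thm:exist} and~\ref{thm:construct}}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By Lemma~\ref{lem:data}, conditions \eqref{eq:Rdata} and \eqref{eq:Zdata} are equivalent to \eqref{eq:R} and \eqref{eq:Z}. The first claim follows from Theorem~\ref{thm:model}.

Assume \eqref{eq:Rdata}. If $\rank\cP_\cS(s)<\sum_{i\in\cS}\rho_i$, there is a vector $v\ne0$ that belongs to $\cZ_j(s)$ for every $j\in\cS$. Then $v=T_jT_j^\top v$, and Lemma~\ref{lem:local}\,i) shows that $T_j^\top v$ is an eigenvector of $T_j^\top D_j^xT_j$ with eigenvalue $s$. Hence $\mathcal N$ is finite. Finally, \eqref{eq:Zdata} says that $\mathcal N\cap\C_\alpha=\emptyset$, which is the stated bound on $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construct}]
By Lemma~\ref{lem:data}, conditions \eqref{eq:R} and \eqref{eq:Z} hold, and \eqref{eq:fromdata} returns the true output matrices together with local descriptions. Steps 1--3 and formulas \eqref{eq:matrices} and \eqref{eq:full} use no other information about the plant. Moreover, $\rank Y_i=\rank C_i$, because $X_i$ has full row rank. Claims i) and ii) now follow from Theorem~\ref{thm:model}, and claim iii) follows from Theorem~\ref{thm:switch}.
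\end{proof}

\end{document}
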